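\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,mathrsfs}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\def\E{{\rm E}}
\def\P{{\rm P}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\Aff}{{\rm Aff}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\kn}[1]{\|#1\|_{\rm K}}

\begin{document}

\title{A Sharp Threshold for Posterior Densities\\ near Hill's Prediction Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when a prior free posterior built from conformal predictions can have a density. Let the predictive distribution at step $m$ miss Hill's $A_m$ probabilities by at most $k_m$ ranks, for a regularly growing sequence $k_m$. If $\sum 1/(mk_m^2)=\infty$, every such model generates an almost surely singular distribution. If the series converges, a taut string version of Hill's model generates a density from every data set without ties. The tail of the same series governs the best possible rate of posterior contraction. In $d$ dimensions, with all linear projections constrained, the critical number of ranks is $m^{(d-1)/(2d)+o(1)}$.
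\end{abstract}

\section{Introduction}

A posterior distribution can be obtained from prediction alone. Starting from observations $X_{1:n}$, one imputes $X_{n+1},X_{n+2},\dotsc$ using one step ahead predictive distributions. If the empirical distribution of the completed sequence has a limit $P_\infty$, the law of $P_\infty$ serves as the posterior; see \cite{Fong2023}. What can be inferred depends on the nature of this limit. A mean needs only its existence. A mode or an entropy needs it to have a density.

Predicting with the empirical distribution gives the Bayesian bootstrap of \cite{Rubin1981}, for which $P_\infty$ is discrete. \cite{BHW} looked for a continuous replacement with an equally basic justification. They chose the $A_n$ model of \cite{Hill68}, which underlies conformal prediction. Each gap between the ordered observations receives the same probability, and they spread it uniformly over the gap. The predictive at step $m$ is then within $1/(m+1)$ of the empirical distribution function, and from this they deduce that $P_\infty$ exists.

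This leaves open whether the continuity of the predictions survives in the posterior. We show that it cannot give a density. The inequality which makes $P_\infty$ exist also makes it singular, however the gaps are filled. The question is therefore how much of $A_n$ has to be given up. If the predictive may be wrong by $k_m$ ranks at step $m$, we prove that a density is possible if and only if
\[
\sum_m \frac{1}{m\,k_m^2}<\infty .
\]
Thus $\sqrt{\log m}$ ranks are too few for any model, while $\sqrt{\log m}\,\log\log m$ ranks suffice. One construction works whenever the series converges: predict with the flattest density allowed. With $k_m=0$ this is the model of \cite{BHW}. With $k_m=m^{1/3}$ its posterior contracts at rate $n^{-1/3}$ around every density of bounded variation, and first order inference for means is unchanged.

Series criteria for absolute continuity go back to \cite{Kakutani48} and, for random distributions, to \cite{Kraft64}. The singularity of distributions formed by independent, identically distributed recursive splitting is due to \cite{DF67}, and it makes singularity the expected outcome for uniformly filled gaps. These results rest on independence. Our models may use the whole past to push the sequence back towards a smooth law.

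For martingale predictives, absolute continuity was characterized by \cite{Berti13}. \cite{BC25} point out that such tools are missing beyond martingales. \cite{Hilbert26} obtain a density for kernel predictives with polynomial bandwidths by bounding an $L^2$ norm, as we also do. \cite{Tudor26} smooth a single conformal predictive distribution subject to a bound on the change, without resampling. The flattest density in a tube is the classical taut string; see \cite{MvdG97} and \cite{DK04}. Its energy around Brownian motion, of order $k^{-2}$ for a tube of width $k$, was studied by \cite{LS15}. The new difficulty here is that the string generates its own data.

Section 2 sets out the class of models. Section 3 proves the threshold and its quantitative form. Section 4 treats several dimensions, and section 5 gives consequences for inference.

\section{The framework}

We work on $[0,1]$; the real line is covered by a smooth transformation. The data $X_{1:n}$ are distinct points of $(0,1)$. They are fixed unless we say that they are i.i.d. The sequence $(X_m)$ is adapted to a filtration $(\G_m)$, and for $m\ge n$ the conditional law of $X_{m+1}$ given $\G_m$ is $P_m$. Let $F_m$ be the empirical measure of $X_{1:m}$. The order statistics $X^m_{(j)}$ cut $[0,1]$ into $m+1$ \emph{gaps}. Hill's density $h_m$ is constant on each gap and gives it mass $1/(m+1)$.

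We identify densities with measures and write $\mu g=\int g\,d\mu$ and $\kn{\mu}=\sup_x|\mu[0,x]|$. The total variation of a function is $V(g)$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2[0,1]$. Step functions are right continuous, with finitely many jumps, all in $(0,1)$. For a signed measure of total mass zero,
\begin{equation}\label{parts}
|\mu g|\le\kn{\mu}V(g).
\end{equation}
In sections 2 and 3, $c$ and $C$ are positive absolute constants which may change from line to line.

\begin{definition}
A prediction model has \emph{tolerance} $(k_m)$ if every $P_m$ is nonatomic and
\begin{equation}\label{tol}
\left|P_m[0,X^m_{(j)}]-\frac{j}{m+1}\right|\le\varepsilon_m:=\frac{k_m}{m+1},\qquad j=1,\dotsc,m.
\end{equation}
\end{definition}

No symmetry or martingale property is required. Hill's condition is tolerance zero, and so is included in tolerance one. We assume throughout that
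\begin{equation}\label{reg}
k_m\ge1\text{ is nondecreasing},\qquad k_m^2/m\text{ is nonincreasing and tends to }0 ,
\end{equation}
and we put
\[
\rho_n=\sum_{m\ge n}\frac1{m\,k_m^2}.
\]
Then $\varepsilon_m$ is nonincreasing and $\rho_n\ge k_n^{-2}$. Also \eqref{tol} implies
\begin{equation}\label{band}
\kn{P_m-F_m}\le (k_m+1)/(m+1)\le 2k_m/m .
\end{equation}
The existence theorem of \cite{BHW} extends to these models.

\begin{proposition}\label{exist}
Under \eqref{band}, $F_m$ and $P_m$ converge weakly, almost surely, to a random probability measure $P_\infty$. With $F_\infty=P_\infty$,
\begin{equation}\label{drift}
\kn{\E(F_j\mid\G_m)-F_m}\le 4k_m/m,\qquad n\le m\le j\le\infty .
\end{equation}
\end{proposition}

\begin{proof}
For $g$ of bounded variation,
\begin{equation}\label{dec}
F_{j+1}g-F_jg=\frac{(P_j-F_j)g}{j+1}+\frac{g(X_{j+1})-P_jg}{j+1}.
\end{equation}
The second terms are the increments of an $L^2$ bounded martingale. The absolute values of the first terms sum, over $j\ge m$, to at most
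\[
\frac{2k_mV(g)}{\sqrt m}\sum_{j\ge m}\frac1{\sqrt j\,(j+1)}\le\frac{4k_mV(g)}m .
\]
Taking polynomials for $g$ proves convergence. Taking continuous monotone approximations to $\ind_{[0,x]}$ proves \eqref{drift}.
\end{proof}

In particular the sequence is asymptotically exchangeable \citep[Lemma 8.2]{Aldous85}. Tolerance also has a meaning in terms of forecasting. Let $P(y;x_{1:m})$ be a continuous distribution function in $y$. Call it \emph{$\epsilon$-calibrated} if the law of $P(Z_{m+1};Z_{1:m})$ is within $\epsilon$ of the uniform law in $\kn{\cdot}$ for all exchangeable $Z_{1:m+1}$ without ties.

\begin{proposition}\label{calib}
A rule satisfying \eqref{tol} for all data is $(k_m+1)/(m+1)$-calibrated. Conversely, an $\epsilon$-calibrated rule which is symmetric and nonincreasing in the $x_i$ satisfies \eqref{tol} with $\varepsilon_m=\epsilon$.
\end{proposition}

\begin{proof}
Let $R$ be the rank of $Z_{m+1}$ and let $U$ be an independent uniform variable. Then $(R-U)/(m+1)$ is uniform, and by \eqref{tol} it is within $(k_m+1)/(m+1)$ of $P(Z_{m+1};Z_{1:m})$.

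For the converse, take fixed points $z_1<\dots<z_{m+1}$ in random order, and let $z_{-i}$ omit $z_i$. The values $u_i=P(z_i;z_{-i})$ are nondecreasing in $i$, so calibration gives $|u_i-i/(m+1)|\le\epsilon$. Now let $z_{-i}$ be the data and let $z_i$ increase to their $i$-th order statistic.
\end{proof}

\section{Hill's model and its relaxations}

\begin{definition}
The \emph{taut Hill model} predicts with the density $p_m$ of least $L^2$ norm among those satisfying \eqref{tol}.
\end{definition}

As Lemma \ref{taut} will show, one still chooses a gap and samples uniformly in it. Only the probabilities of the gaps change.

\begin{theorem}\label{main}
Assume \eqref{reg}.
\begin{enumerate}
\item[(a)] Suppose $\sum1/(mk_m^2)=\infty$. For every model with tolerance $(k_m)$, all data and every probability measure $G$, almost surely $P_\infty$ is singular with respect to $G$.
\item[(b)] Suppose $\sum1/(mk_m^2)<\infty$. For the taut Hill model and all data, almost surely $P_\infty$ has a Lebesgue density $p_\infty\in L^2$.
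\end{enumerate}
\end{theorem}

Both parts have a quantitative form. Let $\Aff(P,G)=\int\sqrt{dP\,dG}$, so that $1-\Aff$ is the squared Hellinger distance.

\begin{theorem}\label{rates}
There is an $n_0$, depending only on $(k_m)$, such that the following hold for $n\ge n_0$.
\begin{enumerate}
\item[(a)] For every model with tolerance $(k_m)$, all data and every $G$,
\[
\E\,\Aff(P_\infty,G)\le e^{-c\rho_n}.
\]
\item[(b)] If $\rho_n<\infty$ and the data are i.i.d.\ with density $f\in L^2$, the taut Hill model satisfies
\[
\E\min\{1,\|p_\infty-f\|^2\}\le C\rho_n\|f\|^2+C\inf_g\left\{\|f-g\|^2+\frac{k_n}{n}V(g)\right\}.
\]
The infimum is over functions of bounded variation, and the expectation is over both the data and the imputed values.
\end{enumerate}
\end{theorem}

\subsection{Singularity}

An interval holding $\nu$ points gains new ones with a random fluctuation of order $\sqrt\nu$. The model can correct only about $k_m$ of them. The first lemma makes this precise, and the second turns it into a loss of affinity.

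\begin{lemma}\label{urn}
There is an absolute constant $A\ge8$ with the following property. Let the interval $I$ and the number $z$ be $\G_m$-measurable. If $\nu=mF_m(I)$ satisfies $Ak_m^2\le\nu\le m/4$, then
\[
\E\big(|F_{4m}(I)-z|\mid\G_m\big)\ge11k_m/m .
\]
\end{lemma}

\begin{proof}
Condition on $\G_m$, and put $k=k_m$ and $N_j=jF_j(I)$. For $m\le j<4m$ we have $k_j\le2k$, so $|P_j(I)-N_j/j|\le8k/j$. Let $Z_j$ be a P\'olya urn with $Z_m=\nu$, which increases by one with probability $Z_j/j$. Couple the increments of $N_j$ and $Z_j$ through common uniform variables. Then
\[
\E|N_{j+1}-Z_{j+1}|\le(1+1/j)\E|N_j-Z_j|+8k/j .
\]
Dividing by $j+1$ and summing gives $\E|F_{4m}(I)-Z_{4m}/(4m)|\le8k/m$.

Given a variable $\theta$ with the Beta$(\nu,m-\nu)$ law, $Z_{4m}-\nu$ is binomial with parameters $(3m,\theta)$. By Chebyshev's inequality, $|m\theta-\nu|\le\nu/2$ with probability at least $1/2$. On this event all the binomial probabilities are at most $C/\sqrt\nu$. An integer variable whose probabilities are at most $a$ has mean distance at least $1/(4a)-1/2$ from any number. Hence $\E|Z_{4m}/(4m)-z|\ge(c\sqrt\nu-1)/m$. This is at least $19k/m$ when $A$ is large.
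\end{proof}

Fix $G$. For a positive step function $r$ with rational jump points, define
\[
J_m(r)=F_mr+G(1/r)+\frac{10k_m}{m}V(r),\qquad\Psi_m=\inf_rJ_m(r)\le2 .
\]
The infimum can be restricted to rational valued $r$, so it is measurable. Since $2\Aff(P,G)\le Pr+G(1/r)$, inequalities \eqref{parts} and \eqref{drift} give
\begin{equation}\label{affpsi}
2\,\E\{\Aff(P_\infty,G)\mid\G_m\}\le\Psi_m .
\end{equation}

\begin{lemma}\label{contract}
If $m\ge n$ and $m\ge16Ak_m^2$, then
\[
\E(\Psi_{4m}\mid\G_m)\le(1-\eta^2)\Psi_m,\qquad\text{where }\eta=1/(16Ak_m).
\]
\end{lemma}

\begin{proof}
Condition on $\G_m$, and put $k=k_m$ and $L=\lceil Ak^2\rceil\le2Ak^2$. Partition $[0,1]$ at rational points into intervals $I$, each holding between $L$ and $2L$ of the points $X_{1:m}$. Lemma \ref{urn} applies to each of them. Also $\E F_{4m}(I)\le3L/m$, by \eqref{drift}.

Fix $r$. Let $r_I$ and $o_I$ be its minimum and oscillation on $I$, and write $V=V(r)$ and $\Sigma=\sum r_I$. Note that $\sum o_I\le V$. Since $10k_{4m}/(4m)\le5k/m$, \eqref{drift} gives
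\[
\E J_{4m}(r)\le J_m(r)-kV/m .
\]
For signs $s_I=\pm1$, let $\tilde r=(1+\eta s_I)r$ on $I$, and put $z_I=r_I^{-1}\int_Ir^{-1}dG$. Then
\begin{align*}
F_{4m}\tilde r&\le F_{4m}r+\eta\sum_I(s_Ir_I+o_I)F_{4m}(I),\\
G(1/\tilde r)&\le(1+2\eta^2)G(1/r)-\eta\sum_Is_Ir_Iz_I,\\
V(\tilde r)&\le(1+3\eta)V+2\eta\Sigma .
\end{align*}
At time $4m$, choose $s_I$ opposite in sign to $F_{4m}(I)-z_I$. Using $\Psi_{4m}\le J_{4m}(\tilde r)$ and Lemma \ref{urn}, we obtain
\begin{align*}
\E\Psi_{4m}&\le J_m(r)+2\eta^2G(1/r)-\frac{k-\eta(3L+15k)}mV-\frac{(11-10)\eta k}m\Sigma\\
&\le J_m(r)+2\eta^2G(1/r)-\frac k{2m}V-\frac{\eta k}m\Sigma .
\end{align*}
Write $T=F_mr+10kV/m$ and $S=G(1/r)$. From $F_mr\le4Ak^2(\Sigma+V)/m$ we get $4\eta^2T\le\eta k\Sigma/m+kV/(2m)$. Therefore
\[
\E\Psi_{4m}\le(1-4\eta^2)T+(1+2\eta^2)S .
\]
Replacing $r$ by $tr$ replaces $(T,S)$ by $(tT,S/t)$. Taking the infimum over $t>0$ gives
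\[
\E\Psi_{4m}\le2\sqrt{(1-2\eta^2)TS}\le(1-\eta^2)J_m(r).
\]
It remains to take the infimum over $r$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{main}(a) and \ref{rates}(a)]
Choose $n_0$ so that $m\ge16Ak_m^2$ for $m\ge n_0$, and let $m=\max(n,n_0)$. Iterate Lemma \ref{contract} along $m,4m,16m,\dotsc$ and use \eqref{affpsi}. This gives
\[
\E\,\Aff(P_\infty,G)\le\exp\Big(-c\sum_{i\ge0}k_{4^im}^{-2}\Big)\le\exp(-c\rho_m/3).
\]
If the series diverges, the affinity is almost surely zero, which is singularity.
\end{proof}

\subsection{Existence of a density}

The converse rests on three lemmas. The first records standard properties of the taut string.

\begin{lemma}\label{taut}
Let $h$ be a positive step density and $\varepsilon>0$. Let $p=T_\varepsilon h$ minimize $\|p\|$ subject to $\int p=1$ and $\kn{p-h}\le\varepsilon$. Then $p$ is a positive step density on the same partition, and
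\[
\langle p,h-p\rangle=\varepsilon V(p).
\]
The taut Hill model has $p_m=T_{\varepsilon_m}h_m$.
\end{lemma}

\begin{proof}
Put $R(x)=\int_0^x(p-h)$. Averaging $p$ over the cells of $h$ does not increase its norm, leaves $R$ unchanged at the knots and makes $R$ linear between them. So the unique minimizer is constant on cells, and only the constraints at the knots matter. This also identifies $p_m$.

Varying the value of $R$ at one knot shows that $R=\varepsilon$ where $p$ jumps up and $R=-\varepsilon$ where $p$ jumps down. Hence $\langle p,h-p\rangle=\int R\,dp=\varepsilon V(p)$. On a maximal interval $(a,b)$ where $p$ takes its least value, $R(a)\le0\le R(b)$. Thus $\int_a^bp\ge\int_a^bh>0$.
\end{proof}

For the rest of this section $\rho_1<\infty$. Since $k_m^{-2}\sum_{\sqrt m\le j\le m}1/j\le\rho_{\lceil\sqrt m\rceil}\to0$, we have $k_m^2/\log m\to\infty$. Take $n_0$ so large that $k_m^2\ge33\log m$ for $m\ge n_0$. Let $\Gamma_m=\sum|I|^{-1/3}$, the sum being over the gaps of $X_{1:m}$.

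\begin{lemma}\label{gaps}
In the taut Hill model, for $n'\ge\max(n,n_0)$,
\[
\P\big(X_{1:m}\text{ has a gap shorter than }e^{-k_m^3}\text{ for some }m\ge n'\big)\le C\,\E\Gamma_n/(n')^{4}.
\]
For i.i.d.\ data with density $f$, we have $\E\Gamma_n\le Cn^2\|f\|^2$.
\end{lemma}

\begin{proof}
A gap $I$ is chosen with probability at most $3k_m/(m+1)$. Splitting it uniformly increases $\Gamma_m$ by $2|I|^{-1/3}$ on average. So $\E\Gamma_{m+1}\le\{1+6k_m/(m+1)\}\E\Gamma_m$, whence $\E\Gamma_m\le m^{6k_m}\E\Gamma_n$. A short gap forces $\Gamma_m>e^{k_m^3/3}\ge m^{11k_m}$, which has probability at most $m^{-5}\E\Gamma_n$. Sum over $m\ge n'$.

For the last claim, $X_1-X_2$ has a density bounded by $\|f\|^2$, so $\E|X_1-X_2|^{-1/3}\le3\|f\|^2$. Also $\E X_1^{-1/3}$ and $\E(1-X_1)^{-1/3}$ are at most $\sqrt3\|f\|$, and $\|f\|\ge1$.
\end{proof}

The next lemma shows that sampling noise can be followed to within $k$ points at a relative cost of order $k^{-2}$, even when the sampling densities depend on earlier draws. We use Theorem 21.1 of \cite{Burk73}. It states that if $\varphi$ is continuous and nondecreasing, $\varphi(0)=0$ and $\varphi(2t)\le64\varphi(t)$, then martingale differences $d_j$ satisfy
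\begin{equation}\label{burk}
\E\varphi\Big(\Big|\sum d_j\Big|\Big)\le C\,\E\varphi\Big(\Big\{\sum\E(d_j^2\mid\G_{j-1})\Big\}^{1/2}\Big)+C\,\E\varphi\big(\max|d_j|\big).
\end{equation}

\begin{lemma}\label{noise}
Let $Y_1,\dotsc,Y_m$ be adapted, with conditional densities $\pi_j$ on $[0,1]$, and let $a_j\in\{0,1\}$ be predictable. Put
\[
N=\sum a_j\delta_{Y_j},\qquad\lambda=\sum a_j\pi_j,\qquad M=N-\lambda .
\]
Suppose that $k$ exceeds a suitable absolute constant, and that almost surely $N(J)\le2$ for all intervals $J$ shorter than $\ell=e^{-k^3}$. Then there is a random step function $w$ such that
\[
\int w=0,\qquad\kn{M-w}\le k/16,\qquad\E\|w\|^2\le Ck^{-2}(1+\E\|\lambda\|^2).
\]
\end{lemma}

\begin{proof}
Put $s=k/16$. Call a dyadic interval $I=(a,b]$ \emph{rough} if $x\mapsto M[0,x]$ oscillates by more than $s$ on $[a,b]$. Call it \emph{heavy} if $N(I)+\lambda(I)>s/4$. Rough intervals are heavy, and only finitely many intervals are heavy.

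The maximal dyadic intervals that are not rough partition $(0,1]$. Let $w=M(I)/|I|$ on each of them. Then $\int w=0$ and $\kn{M-w}\le s$. Either $w=0$ or each cell of the partition is half of a rough interval, so
\begin{equation}\label{rough}
\|w\|^2\le4s^2\sum_{I\text{ rough}}|I|^{-1}.
\end{equation}

\emph{Reduction to single increments.} If $I=(a,b]$ is rough, then $|M(a,x]|>s/2$ for some $x\in I$. Follow the dyadic intervals $I=J_0\supset J_1\supset\cdots$ containing $x$, until reaching one that is not heavy. Write $J^-$ for the left half of $J$. The interval $(a,x]$ is a disjoint union of some of the $J_i^-$ with $J_i$ heavy, together with part of the final interval. So $\sum|M(J_i^-)|>s/4$, the sum being over the heavy $J_i$. One of them therefore satisfies $|M(J_i^-)|\ge cs2^{-i/6}$.

Charge $|I|^{-1}=2^{-i}|J_i|^{-1}$ to this interval. The charges to any one interval are bounded by a geometric series. With $\varphi(t)=\min(1,t/s)^6$, this gives
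\begin{equation}\label{chain}
\sum_{I\text{ rough}}|I|^{-1}\le C\sum_{J\text{ heavy}}|J|^{-1}\varphi(|M(J^-)|).
\end{equation}

\emph{One interval.} Fix $J$. Put $\Lambda_j=\sum_{i\le j}a_i\pi_i(J)$, which is predictable, and $\Lambda=\lambda(J)$. Call step $j$ early if $\Lambda_j\le1$, and late otherwise. Split $M(J^-)=M'+M''$ into its early and late parts. The increments of $M''$ are bounded by $\ind(\Lambda>1)\le\sqrt\Lambda$, and their conditional variances sum to at most $\Lambda$. By \eqref{burk},
\begin{equation}\label{late}
\E\varphi(|M''|)\le C\,\E\min(1,\Lambda/s^2)^3 .
\end{equation}

For the early part, set $t_0=1$ and $t_{i+1}=t_i^2/2$. Let $D$ be the first index with $t_D\le\ell$, so that $D\le C\log k$. For $i<D$, let $N_i$ count the points of $N$ falling in $J$ at steps with $t_{i+1}<\Lambda_j\le t_i$. Let $N_D$ count those at steps with $\Lambda_j\le t_D$.

The conditional probabilities contributing to $N_i$ sum to at most $t_i$. Expand $\binom{N_i}7$ as a sum over increasing sequences of seven steps, and condition successively on the past of each of the last six. This gives $\E\binom{N_i}7\le t_i^6\E N_i$. Thus
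\[
\E\binom{N_i}7\le t_i^7\,\P(\Lambda>t_{i+1})\le8t_i\,\E\min(1,\Lambda)^3\quad(i<D).
\]
Likewise, using the hypothesis on short intervals, $\E\binom{N_D}7\le\ell^7\ind(|J|\ge\ell)$.

Now $|M'|\le\max(1,\sum N_i)$. For large $k$ we have $6(D+1)<s/4-1$, so a heavy $J$ has either $\Lambda>1$ or some $N_i\ge7$. It follows that
\[
|M'|^6\,\ind(J\text{ heavy})\le CD^6\Big\{\ind(\Lambda>1)+\sum_i\binom{N_i}7\Big\}.
\]
Since $\sum t_i\le2$ and $D^6\le Cs^2$, we conclude that
\begin{equation}\label{early}
\E\{\varphi(|M'|);\,J\text{ heavy}\}\le Cs^{-4}\{\E\min(1,\Lambda)^3+\ell^7\ind(|J|\ge\ell)\}.
\end{equation}

\emph{Summation.} Let $\lambda^*$ be the dyadic maximal function of $\lambda$. By Doob's inequality $\|\lambda^*\|\le2\|\lambda\|$. For $t>0$,
\[
\sum_J\frac{\min(1,\lambda(J)/t)^3}{|J|}\le\int_0^1\sum_{i\ge0}4^i\min\{1,2^{-i}\lambda^*(x)/t\}^3\,dx\le\frac{C\|\lambda\|^2}{t^2}.
\]
Apply this with $t=s^2$ to \eqref{late} and with $t=1$ to \eqref{early}. Note that $\sum_{|J|\ge\ell}\ell^7/|J|\le2$ and $\varphi(a+b)\le64\{\varphi(a)+\varphi(b)\}$. The right side of \eqref{chain} therefore has expectation at most $Cs^{-4}(1+\E\|\lambda\|^2)$, and \eqref{rough} finishes the proof.
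\end{proof}

Adding these errors by the triangle inequality would require $\sum1/(mk_m)<\infty$. To reach the threshold we use a functional in which the first order terms cancel.

\begin{proof}[Proof of Theorems \ref{main}(b) and \ref{rates}(b)]
Let $n\ge n_0$. We enlarge $n_0$ so that $\rho_n$ is below, and hence $k_n$ above, any absolute constant required. We treat two cases together.
\begin{enumerate}
\item[(i)] The data are i.i.d.\ from $f$, and $g$ satisfies $b:=\|f-g\|^2+k_nV(g)/n\le\|f\|^2$. This restriction loses nothing, since $g=0$ gives equality.
\item[(ii)] The data are fixed, with no gap shorter than $e^{-k_n^3}$. Here we put $f=g=h_n$.
\end{enumerate}

\emph{Removing short gaps.} Let $\tau$ be the first $j$ for which $X_{1:j}$ has a gap shorter than $\exp(-k_{\max(j,n)}^3)$. Put $\pi_j=f$ for $j\le n$, and $\pi_{m+1}=p_m$ for $m\ge n$. After $\tau$ we redefine the process recursively, replacing each new point by its sampling density:
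\[
mF_m=\sum_{j\le\min(m,\tau)}\delta_{X_j}+\sum_{\tau<j\le m}\pi_j,\qquad p_m=T_{\varepsilon_m}h_m .
\]
For $m>\tau$, $h_m$ denotes the first positive rational step density, in a fixed enumeration, with $\kn{h_m-F_m}\le2/m$. One exists because the atoms of $F_m$ have mass $1/m$. Nothing changes on $\{\tau=\infty\}$. In all cases
\[
\kn{h_m-F_m}\le\frac2m\le\frac{\varepsilon_m}4,\qquad\E(F_{m+1}\mid\G_m)=\frac{mF_m+p_m}{m+1}.
\]
So \eqref{band} remains valid, and so does \eqref{drift} for finite $j$.

\emph{The noise.} Define
\[
q_m=\frac1m\Big(ng+\sum_{j=n}^{m-1}p_j\Big),\qquad\xi_m=F_m-q_m,\qquad y_m=\E\|q_m\|^2 .
\]
In case (i), $m\xi_m=M+n(f-g)$, where $M=\sum_{j\le\min(m,\tau)}(\delta_{X_j}-\pi_j)$. In case (ii), $m\xi_m=M+n(F_n-h_n)$, where the sum starts at $j=n+1$ and $n\kn{F_n-h_n}\le1$.

Apart from the last one, the points in $M$ are separated by at least $e^{-k_m^3}$. Lemma \ref{noise} thus applies with $k=k_m$. Its density $\lambda$ satisfies $0\le\lambda\le mq_m+n(f-g)$. Put $W_m=(\|w\|+n\|f-g\|)/m$. By \eqref{parts}, simultaneously for all $\psi$ of bounded variation,
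\begin{equation}\label{xi}
|\xi_m\psi|\le W_m\|\psi\|+\varepsilon_mV(\psi)/8 ,
\end{equation}
and
\begin{equation}\label{W}
\E W_m^2\le Ck_m^{-2}(y_m+\|f\|^2)+2(n/m)^2\|f-g\|^2 .
\end{equation}
Lemma \ref{taut} gives
\begin{equation}\label{kkt}
\langle p_m,p_m-q_m\rangle\le\xi_mp_m-\tfrac34\varepsilon_mV(p_m).
\end{equation}
Together with \eqref{xi}, this yields $\|p_m\|^2+\frac58\varepsilon_mV(p_m)\le\|p_m\|(\|q_m\|+W_m)$. By induction on $m$, the squared norms and the variations of $p_m$ and $q_m$ are integrable. This justifies the expectations below.

\emph{One step.} Define
\[
\Phi_m=2F_mq_m-\|q_m\|^2+\varepsilon_mV(q_m)=\|q_m\|^2+2\xi_mq_m+\varepsilon_mV(q_m).
\]
By \eqref{xi},
\begin{equation}\label{coercive}
\Phi_m\ge\|q_m\|^2-2W_m\|q_m\|\ge\tfrac12\|q_m\|^2-2W_m^2 .
\end{equation}
Drop the index $m$, and write $\alpha=1/(m+1)$ and $u=p-q$. The function $q_{m+1}=q+\alpha u$ is $\G_m$-measurable, and $\E(F_{m+1}\mid\G_m)=q_{m+1}+(1-\alpha)\xi$. We use $\varepsilon_{m+1}\le\varepsilon$ and the convexity of $V$, then \eqref{kkt}, and then \eqref{xi}:
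\begin{align*}
&\alpha^{-1}\{\E(\Phi_{m+1}\mid\G_m)-\Phi_m\}\\
&\quad\le2\langle p,u\rangle-(2-\alpha)\|u\|^2-2\xi q+2(1-\alpha)\xi u+\varepsilon V(p)-\varepsilon V(q)\\
&\quad\le(2-\alpha)(2\xi u-\|u\|^2)-\tfrac12\varepsilon V(p)-\varepsilon V(q)\\
&\quad\le(2-\alpha)(2W\|u\|-\|u\|^2)\ \le\ 2W^2 .
\end{align*}
Summing and applying \eqref{W},
\begin{equation}\label{sum}
\E\Phi_m\le\E\Phi_n+C\rho_n\Big(\max_{n\le j\le m}y_j+\|f\|^2\Big)+C\|f-g\|^2 .
\end{equation}
Combine \eqref{W}, \eqref{coercive} and \eqref{sum}. Since $k_m^{-2}\le\rho_n$ and $\rho_n$ is small, the maximum can be absorbed on the left. We get
\begin{equation}\label{bounded}
\sup_my_m\le C(|\E\Phi_n|+\|f\|^2)<\infty,\qquad\E W_m^2\to0 .
\end{equation}

\emph{The density.} On $\{\tau=\infty\}$, Proposition \ref{exist} shows that the averages $q_m$ converge weakly, as measures, to $P_\infty$. By \eqref{bounded} and Fatou's lemma, almost surely a subsequence is bounded in $L^2$. By weak compactness in $L^2$, on this event $P_\infty$ has a density, and
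\begin{equation}\label{lsc}
\|p_\infty-f\|\le\liminf_m\|q_m-f\|<\infty .
\end{equation}
Now take arbitrary data, of any size, and apply case (ii) conditionally on $X_{1:n'}$ for large $n'$. By Lemma \ref{gaps}, the probability that $P_\infty$ has no $L^2$ density is $O((n')^{-4})$. Letting $n'\to\infty$ proves Theorem \ref{main}(b).

\emph{The rate.} In case (i), $\E F_n=f$. So $\E\Phi_n=\|f\|^2-\|f-g\|^2+\varepsilon_nV(g)$, which lies in $[0,\|f\|^2+b]$. The first inequality of \eqref{coercive}, with \eqref{sum} and \eqref{bounded}, gives
\[
\limsup_my_m\le\|f\|^2+C(b+\rho_n\|f\|^2).
\]
Next,
\[
\|q_m-f\|^2=\|q_m\|^2-\|f\|^2+2\langle f-g,f-q_m\rangle+2\langle g,f-q_m\rangle .
\]
The third term is at most $2b+\frac12\|q_m-f\|^2$. For the fourth, \eqref{drift} and \eqref{xi} give
\[
\E\langle g,f-q_m\rangle=\E(F_n-F_m)g+\E\xi_mg\le4b+o(1).
\]
Hence $\limsup\E\|q_m-f\|^2\le C(b+\rho_n\|f\|^2)$. On $\{\tau=\infty\}$ apply \eqref{lsc} and Fatou's lemma. Finally, Lemma \ref{gaps} gives $\P(\tau<\infty)\le C\|f\|^2/n^2\le C\rho_n\|f\|^2$. This proves Theorem \ref{rates}(b).
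\end{proof}

\section{Multivariate extensions}

There are two natural ways to impose Hill's condition on $[0,1]^d$. The first, used by \cite{BHW}, constrains each coordinate and joins the coordinates by a copula. The threshold is then unchanged.

\begin{corollary}
Suppose each marginal of the predictive, given the joint past, has tolerance $(k_m)$. If $\rho_1=\infty$, any weak limit of the predictives is almost surely singular with respect to Lebesgue measure. If $\rho_1<\infty$, take taut Hill marginals and copulas converging almost surely to an absolutely continuous copula. Then the predictives converge almost surely to a distribution with a density.
\end{corollary}

\begin{proof}
A measure with a singular marginal is singular, so Theorem \ref{main}(a) gives the first claim. For the second, copulas are uniformly Lipschitz, so the limit is the limiting copula evaluated at the limiting marginals. It is absolutely continuous with respect to the product of those marginals, and these have densities by Theorem \ref{main}(b).
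\end{proof}

The first claim covers models A and B of \cite{BHW}.

The second way avoids a choice of axes by constraining every linear projection. The analogue of \eqref{band} is
\begin{equation}\label{half}
\sup_H|P_m(H)-F_m(H)|\le k_m/m ,
\end{equation}
where $H$ ranges over halfspaces. A density now costs a power of $m$. The exponent is the one familiar from halfspace discrepancy, and part (a) below adapts the Fourier method of that subject; see \cite{Alexander90} and \cite{Matousek99}. We take data in $(0,1)^d$ in general position, so that any $d+1$ or fewer points are affinely independent. Constants may now depend on $d$ and on the exponents.

\begin{theorem}\label{multi}
Let $d\ge2$ and $k_m=d\,m^\beta$, with $0\le\beta<1/2$.
\begin{enumerate}
\item[(a)] Under \eqref{half}, $P_\infty$ exists and is almost surely carried by a set of Hausdorff dimension at most $1/(1-2\beta)$. In particular it is singular if $\beta<(d-1)/(2d)$.
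\item[(b)] If $\beta>(d-1)/(2d)$, there is a model satisfying \eqref{half} for which all the $P_m$, and almost surely $P_\infty$, have densities.
\end{enumerate}
\end{theorem}

Part (b) uses a P\'olya tree $Q$ on the unit cube. Each dyadic cube of level $l\ge0$ divides its mass among its $2^d$ children by an independent Dirichlet vector, with all parameters equal to $a_l=(l+1)^2$. A coordinate $D$ of this vector satisfies $\E(2^dD)^r\le e^{r^2/a_l}$ for integers $r\ge1$. By martingale convergence, $Q$ has a density $q$ with $\sup_x\E q(x)^r<\infty$ for every $r$.

Let $Y_1,Y_2,\dotsc$ be conditionally i.i.d.\ from $Q$. Put $Q_N=\E(Q\mid Y_{1:N})$ and
\[
\Delta_N=\sup_H\Big|NQ_N(H)-\sum_{i\le N}\ind_H(Y_i)\Big|\le N .
\]

\begin{lemma}\label{tree}
If $\gamma>(d-1)/(2d)$, then $\P(\Delta_N>N^\gamma)=O(N^{-r})$ for every $r$.
\end{lemma}

\begin{proof}
By the moment bound on $q$, the number of $Y_{1:N}$ in a fixed set of volume $O(1/N)$ has bounded moments of every order. Let $L$ be the least integer with $2^{dL}\ge N$, and let $N_B$ be the count in a cube $B$. For $B$ of level $l<L$, define
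\[
\eta_B=\sum_{B'\text{ child of }B}\Big(N_B\frac{N_{B'}+a_l}{N_B+2^da_l}-N_{B'}\Big)Q_N(\cdot\mid B').
\]
This equals $N_BQ_N(\cdot\mid B)-\sum_{B'}N_{B'}Q_N(\cdot\mid B')$, and it has total variation at most $4^da_l$. For $B$ of level $L$, define $\eta_B=N_BQ_N(\cdot\mid B)-\sum_{Y_i\in B}\delta_{Y_i}$, which has total variation at most $2N_B$. The sum of all the $\eta_B$ telescopes to $NQ_N-\sum\delta_{Y_i}$.

Given the counts at one level, the $\eta_B$ of that level are independent. They have mean zero, since each is a difference of two measures with mean $N_B$ times the uniform law on $B$. Moreover $\eta_B(H)=0$ unless $\partial H$ meets $B$, which happens for $O(2^{l(d-1)})$ cubes of level $l$. Apply the Marcinkiewicz--Zygmund inequality at each level and sum over levels. For fixed $H$ and $N,r\ge2$, this gives
\[
\Big(\E\Big|NQ_N(H)-\sum\ind_H(Y_i)\Big|^r\Big)^{1/r}\le C_r(\log N)^2N^{(d-1)/(2d)} .
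\]
Within the cube, every halfspace lies between the members of one of $O(N^d)$ fixed pairs of halfspaces, each pair differing by volume $O(1/N)$. Its discrepancy is at most the larger discrepancy of the pair plus the count between them. Markov's inequality with large $r$ and a union bound complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{multi}]
(a) The proof of Proposition \ref{exist} applies to each projection. Powers of linear forms span the polynomials, so $P_\infty$ exists. Put $\mu=\E(P_\infty\mid\G_m)-F_m$. In a direction $\theta$, the projection of $\mu$ has a distribution function bounded by $Cm^{\beta-1}$ and vanishing outside an interval of length $\sqrt d$. By Plancherel's theorem, $\int|\hat\mu(t\theta)|^2t^{-2}dt\le Cm^{2\beta-2}$. Integrating over $\theta$,
\[
\int|\hat\mu(\omega)|^2|\omega|^{-d-1}d\omega\le Cm^{2\beta-2}.
\]
Let $B_m(h)$ be the union of the closed balls of radius $h$ around $X_{1:m}$. Let $r=\ind_{B_m(h)}*\psi_h$, where $\psi$ is a smooth density on the unit ball and $\psi_h=h^{-d}\psi(\cdot/h)$. Then $0\le r\le1$, $F_mr=1$ and $r=0$ outside $B_m(2h)$. Also
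\[
\int|\hat r(\omega)|^2|\omega|^{d+1}d\omega\le Ch^{-d-1}|B_m(h)|\le Cm/h .
\]
The Cauchy--Schwarz inequality now gives
\[
\E\{P_\infty(B_m(2h)^c)\mid\G_m\}\le|\mu r|\le C(m^{2\beta-1}/h)^{1/2}.
\]
Take $m=2^i$ and $h=m^{2\beta-1+\epsilon}$, with $0<\epsilon<1-2\beta$. The bounds are summable in $i$. So almost surely, $P_\infty$-almost every point lies in all but finitely many of the sets $B_m(2h)$. Such points form a set of dimension at most $1/(1-2\beta-\epsilon)$. Intersect these sets along a sequence $\epsilon\downarrow0$.

(b) We first describe a scheme started at time $m$. Surround $X_1,\dotsc,X_m$ by disjoint cubes in $(0,1)^d$, so small that no hyperplane meets more than $d$ of them. General position makes this possible. Put an independent rescaled copy $Q^i$ of $Q$ on the $i$-th cube. At time $j\ge m$, when $N_i$ new points have fallen in that cube, predict with
\[
P_j=\sum_{i=1}^m\frac{1+N_i}{j}\,Q^i_{N_i}.
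\]
Run forever, this scheme generates an exchangeable sequence directed by $\sum w_iQ^i$, where $w$ is Dirichlet$(1,\dotsc,1)$. That measure has a density.

Only cubes meeting $\partial H$ contribute to $(P_j-F_j)(H)$. Hence
\[
j\sup_H|P_j(H)-F_j(H)|\le d\big(1+\max_i\Delta^i_{N_i}\big).
\]
In particular \eqref{half} holds at $j=m$. Fix $\gamma$ with $(d-1)/(2d)<\gamma<\beta$. By Lemma \ref{tree}, with probability tending to one as $m\to\infty$, we have $\Delta^i_N\le N^\gamma$ for all $i\le m$ and all $N\ge m^\gamma$. On this event $\Delta^i_{N_i}\le j^\gamma$ at every time $j\ge m$. So for large $m$, whatever $X_{1:m}$ may be, the scheme satisfies \eqref{half} forever with probability at least $1/2$.

The model starts this scheme at time $n$, and starts it afresh whenever the next predictive would violate \eqref{half}. General position is preserved almost surely, and \eqref{half} always holds. By the preceding bound there are almost surely finitely many restarts. The limit is that of the last scheme, so it has a density.
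\end{proof}

\section{Illustrations}

We return to one dimension and to i.i.d.\ data with density $f$, and consider two targets of inference.

\subsection{Means}

The relaxation of $A_n$ costs nothing to first order. Every model considered here shares the limit found by \cite{Lo87} for the Bayesian bootstrap.

\begin{proposition}
Let $g$ be continuous and of bounded variation. For almost every data sequence and any models with tolerance $(k_m)$, the posterior law of $\sqrt n(P_\infty g-F_ng)$ converges to $N(0,{\rm Var}_fg)$.
\end{proposition}

\begin{proof}
Sum \eqref{dec} over $j\ge n$ and multiply by $\sqrt n$. The first terms contribute $O(k_n/\sqrt n)\to0$. The martingale increments are $O(n^{-1/2})$, and their conditional variances sum to $n\sum_{j\ge n}{\rm Var}_{P_j}(g)/(j+1)^2$. By \eqref{band} and \eqref{dec}, given the data, $\sup_j\E|P_jg^i-F_ng^i|=O(n^{-1/2})$ for $i=1,2$. So the sum of variances tends to ${\rm Var}_fg$ in mean, by the strong law for the data. Steps beyond $n^2$ are negligible in $L^2$, and the martingale central limit theorem applies \citep[Corollary 3.1]{HH80}.
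\end{proof}

\subsection{Densities}

By Theorem \ref{rates}(b), when the series converges the taut Hill posterior is consistent in $L^2$ at every $f\in L^2$. When it diverges, every posterior draw from every model is at the maximal Hellinger distance from $f$, at every sample size. For a specific case, take $k_m=m^{1/3}$ and $g=f$. Then
\[
\E\min\{1,\|p_\infty-f\|^2\}\le C\{\|f\|^2+V(f)\}\,n^{-2/3}.
\]
The two bounds of Theorem \ref{rates} also give the optimal rate for any tolerance. For $0<s\le1$, let $\mathscr H_s$ be the class of densities with $f\ge1/2$ and $|f(x)-f(y)|\le|x-y|^s$.

\begin{corollary}
As $n\to\infty$, with the infimum taken over all models of tolerance $(k_m)$,
\[
\inf\ \sup_{f\in\mathscr H_s}\E\{1-\Aff(P_\infty,f)\}\asymp\min(1,\rho_n)+n^{-2s/(2s+1)} .
\]
\end{corollary}

\begin{proof}
Theorem \ref{rates}(a) gives the first term of the lower bound. The second is the classical minimax rate on $\mathscr H_s$ \citep[see][Chapter 2, for the method]{Tsybakov09}. It applies because $P_\infty$ is a randomized estimator.

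For the upper bound we may suppose $\rho_1<\infty$. Use the taut Hill model with the smaller tolerance $k_m'=\min(k_m,m^{s/(2s+1)})$. This satisfies \eqref{reg}, and its series has tail at most $\rho_n+O(n^{-2s/(2s+1)})$. Let $g$ be the average of $f$ on $B=\lceil n^{1/(2s+1)}\rceil$ equal cells. Then $\|f-g\|^2\le B^{-2s}$ and $V(g)\le B^{1-s}$. Apply Theorem \ref{rates}(b), noting that $1-\Aff(p,f)\le\min(1,\|p-f\|^2)$ when $f\ge1/2$.
\end{proof}

For example, a tolerance of order $\log m$ permits a density, but the best squared Hellinger error is of order $1/\log n$.

\section{Discussion}

Continuous predictions do not by themselves give a posterior on densities. Exact adherence to $A_n$ rules this out for every way of filling the gaps, and adding a martingale or copula structure does not help. In one dimension the relaxation needed is just beyond $\sqrt{\log m}$ ranks. It can be achieved by a rule that is symmetric in the data and has the tolerance as its only input.

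Some questions remain. Theorem \ref{multi} locates the critical exponent but does not decide the boundary case. A scaling argument suggests the criterion $\sum m^{d-2}k_m^{-2d}<\infty$, which we have proved only for $d=1$. Our density results concern contraction, and not the coverage of credible sets. Finally, the regression scheme of \cite{BHW} refits the regression at every step, and our results do not cover it.

\end{document}
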